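# Probe Scheduling with Overlap ℓ ≥ 2: Ratios 2ℓ/(ℓ+1) for Expected and ℓ+ε for Worst-Case Detection Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor for silent failures issues an endless sequence of tests, each of which checks a subset of $n$ elements. Suppose that every element lies in at most $\ell$ tests, where $\ell\ge2$. Cohen, Hassidim, Kaplan, Mansour, Raz and Tzur approximated the optimal expected detection time within a factor of $2$. For deterministic schedules, they approximated the worst case over elements and times within $O(\log n+\log\ell)$.

We lower the first ratio to $2-2/(\ell+1)$, for both the weighted sum and the weighted maximum over elements. For the deterministic worst case we obtain the ratio $\ell+\epsilon$ for every fixed $\epsilon>0$, which improves the logarithmic bound when $\ell=o(\log n)$. Both algorithms run in polynomial time, even when $\ell$ is part of the input. Under the Unique Games Conjecture, for fixed $\ell$, it is NP-hard to beat $2-4/(\ell+1)$ in the first problem (when $\ell\ge4$) or $\ell$ in the second.

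## 1 Introduction

Some network faults raise no alarm and are noticed only when a probe packet is lost. Each probe checks the elements along its path, and the probing budget is limited. The order of the probes therefore determines how long a fault stays hidden.

Cohen et al. [1] organized the natural objectives for this problem into a SUM family and a MAX family. They proved that drawing tests independently from a suitable distribution, a *memoryless* schedule, comes within a factor of $2$ of the best stochastic schedule [1, Theorem 3.3]. For hard guarantees on every element at every time, they gave a deterministic $O(\log n+\log\ell)$-approximation [1, Theorem 5.2]. To our knowledge, no better ratios have been published for general subset tests, apart from a bound of $2\ell$ on the second that follows directly from their tree schedules. We determine, up to small terms, how the best ratios depend on the overlap $\ell$.

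An example shows the quantities involved. Take $m$ tests and one element for each pair of tests, so that $\ell=2$. Independent sampling finds a fault after $m/2$ probes in expectation. Cycling through a random permutation needs $(m+1)/3$, while a lower bound based on probing frequencies gives about $m/4$. A hard guarantee requires $m-1$ probes, about twice the memoryless value. We show that the ratios $4/3$ and $2$ seen here can be achieved, the second up to $\epsilon$, on all instances with $\ell=2$ and arbitrary priorities.

We first study *timer schedules*, in which each test rings at its own fixed period and tests are issued in the order they ring. Coprime periods make the timers independent of each other, while each timer remains regular. This gives the ratio $2\ell/(\ell+1)$ for all stochastic objectives of [1] and for the two deterministic objectives that average each element over time (Theorem 3.1).

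For hard guarantees we use *class schedules*, which serve tests of similar frequency in rotation. They come within $\ell+O(\ell^{-1/2})$ of the memoryless optimum, and no factor below $\ell$ is possible in that comparison (Theorem 4.1 and Lemma 3.5). A separate treatment of short deadlines then gives the approximation ratio $\ell+\epsilon$ for every $\ell\ge2$ (Theorem 4.2).

Under the Unique Games Conjecture (UGC) and $\mathrm P\ne\mathrm{NP}$, the approximation threshold is $2-\Theta(1/\ell)$ for expected detection time and exactly $\ell$ for the worst case (Theorem 5.1). We do not determine the constant in the $\Theta(1/\ell)$ term. Asymptotically it lies between $2$ and $4$.

Section 2 gives the model and two lower bounds. Sections 3 and 4 present the schedulers, Section 5 treats hardness, and Section 6 discusses earlier work. The two longer proofs are in the appendices.

## 2 Model

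There are $n$ elements with positive rational priorities $p_e$, and $m$ tests. Let $S_e$ be the set of tests that contain $e$. Throughout, $1\le|S_e|\le\ell$ and $\ell\ge2$. For a vector $y$ indexed by tests we write $y(S)=\sum_{i\in S}y_i$. For a distribution $q$ we write $Q_e=q(S_e)$.

A schedule is a deterministic or random sequence of tests $\sigma_1,\sigma_2,\dots$. A construction is *efficient* if it uses polynomial preprocessing time and polynomial time per probe.

### 2.1 Objectives

The detection time $\mathrm T(e,t)$ is the expectation of $\min\{h\ge1:\sigma_{t+h-1}\in S_e\}$. As in the calculations of [1], the detecting probe is counted.

Let $\mathsf M_t$ and $\mathsf E_t$ denote the supremum and the limiting average over time. Let $\mathsf M_e f=\max_ep_ef(e)$ and $\mathsf E_ef=\sum_ep_ef(e)$. Applying these operators to $\mathrm T(e,t)$ gives six objectives, ordered as follows [1, Lemma 2.1]:
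$$\text{SUM: }\ \mathsf E_e\mathsf M_t\ge\mathsf M_t\mathsf E_e\ge\mathsf E_e\mathsf E_t,\qquad\quad
\text{MAX: }\ \mathsf M_e\mathsf M_t\ge\mathsf E_t\mathsf M_e\ge\mathsf M_e\mathsf E_t .$$
We normalize $\sum_ep_e=1$ for SUM and $\max_ep_e=1$ for MAX.

We write $\mathsf M_t[e]$ and $\mathsf E_t[e]$ for the supremum and the average of $\mathrm T(e,\cdot)$. Following [1], we consider only schedules for which these are finite and every test has a limiting frequency.

The stochastic, deterministic and memoryless optima are denoted $\mathrm{opt}$, $\mathrm{opt}_D$ and $\mathrm{opt}_M$. The last equals $\min_q\sum_ep_e/Q_e$ for SUM and $\min_q\max_ep_e/Q_e$ for MAX. The latter is computed by a linear program.

### 2.2 Bounding the optima

Let $b(Q)=(1+1/Q)/2$, and define
$$L=\min_q\sum_ep_e\,b(Q_e)\ \text{ for SUM},\qquad L=\min_q\max_ep_e\,b(Q_e)\ \text{ for MAX}.\tag{1}$$
Both programs are convex, and $1\le L\le(m+1)/2$. The following frequency bound is standard (see [1, 3]).

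**Lemma 2.1.** Every schedule has value at least $L$ under each objective of the corresponding family.

*Proof.* Let $q$ be the limiting frequencies. By a union bound, the probability that $h$ consecutive probes miss $e$, averaged over the starting time, is at least $1-hQ_e$. Therefore
$$\mathsf E_t[e]\ge\sum_{h\ge0}(1-hQ_e)_+\ge\frac12+\int_0^\infty(1-xQ_e)_+\,dx=b(Q_e).$$
The second inequality is the trapezoid rule for a convex function. This proves the claim for $\mathsf E_e\mathsf E_t$ and $\mathsf M_e\mathsf E_t$, the smallest objectives in their families. ∎

The next bound was proved in [1] for $\mathsf M_e\mathsf M_t$. We extend it to $\mathsf E_t\mathsf M_e$ by reweighting the frequencies.

**Lemma 2.2.** Every deterministic schedule satisfies $\mathsf M_e\mathsf M_t\ge\mathsf E_t\mathsf M_e\ge\mathrm{opt}_M$, where $\mathrm{opt}_M$ is the memoryless MAX optimum.

*Proof.* Let $M(t)=\max_ep_e\mathrm T(e,t)$, and let $z$ be its time average. For a horizon $h$ put
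$$y_i=\frac1h\sum_{t\le h:\ \sigma_t=i}M(t+1).$$
Then $\sum_iy_i=z+o(1)$. The distances between successive probes of $e$ telescope, so
$$y(S_e)\ge\frac{p_e}h\sum_{t\le h:\ \sigma_t\in S_e}\mathrm T(e,t+1)\ge p_e\,\frac{h-\mathsf M_t[e]}h .$$
Normalizing $y$ gives a memoryless schedule of value at most $z+o(1)$. ∎

## 3 Timer schedules

A *timer schedule* assigns pairwise coprime integer periods $P_i$ to some of the tests. Test $i$ rings at every tick divisible by $P_i$. The schedule lists the rings in order of their ticks, breaking ties by index. Ticks only determine this order, and detection time is still measured in probes.

Put $\nu=\sum_i1/P_i$. The schedule is cyclic, and test $i$ has frequency $\hat q_i=1/(\nu P_i)$. The cycle may be exponentially long, but one counter per test is enough to generate it.

**Theorem 3.1.** For every instance with $\ell\ge2$ and either family, we can efficiently construct:

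1. a deterministic timer schedule whose $\mathsf E_e\mathsf E_t$ (for SUM) or $\mathsf M_e\mathsf E_t$ (for MAX) is at most $\frac{2\ell}{\ell+1}L$;
2. a stochastic schedule on which all three objectives of the family are at most $\frac{2\ell}{\ell+1}L$.

In particular, both are $\frac{2\ell}{\ell+1}$-approximations.

### 3.1 Detection times

Define the decreasing function
$$F(Q)=\frac{\ell}{\ell+1}\cdot\frac1Q+\frac{2-Q}{\ell+1}\qquad(0<Q\le1).$$
Since $2-Q\le1/Q$, it is at most the memoryless detection time $1/Q$.

**Lemma 3.2.** In a timer schedule, an element with $Q=\hat q(S_e)>0$ has $\mathsf E_t[e]\le F(Q)+2\nu$.

*Proof.* Disregard tests that have no timer. Choose a probe uniformly from one cycle, and let $i$ be its test and $a$ its tick. Let $T$ count the subsequent probes, up to and including the first one in $S_e$. Then $\mathsf E_t[e]=\mathbb E\,T$.

The intervals between consecutive probes of $e$ tile the cycle. Hence $\mathbb E[T\cdot\mathbf 1\{i\in S_e\}]=1$.

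Now condition on a value $i\notin S_e$. By the Chinese remainder theorem, the residues $a\bmod P_j$ for $j\ne i$ are independent and uniform. Let $a+X$ be the first tick after $a$ at which a test of $S_e$ rings. For an integer $x\ge0$,
$$\Pr[X>x]=\prod_{j\in S_e}\Big(1-\frac x{P_j}\Big)_+\le\Big(1-\frac{x\nu Q}\ell\Big)_+^{\ell}.$$
The inequality is trivial if a factor vanishes. Otherwise, pad the product with ones to $\ell$ factors and apply AM–GM. Comparing the sum over $x$ with an integral gives
$$\mathbb EX\le1+\frac{\ell}{(\ell+1)\nu Q}.$$

Every probe counted by $T$, except the last, is a ring of a test outside $S_e$ during $[a,a+X]$. For $j\notin S_e\cup\{i\}$, the residue of $a$ modulo $P_j$ is independent of $X$, so $j$ contributes at most $\mathbb E(X+1)/P_j$ in expectation. Test $i$ contributes at most $X/P_i$. Thus
$$\mathbb E[T\mid i]\le1+\nu(1-Q)\,\mathbb E(X+1)\le1+2\nu+\frac{\ell}{\ell+1}\cdot\frac{1-Q}Q .$$
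Since $\Pr[i\notin S_e]=1-Q$,
$$\mathbb E\,T\le2-Q+\frac\ell{\ell+1}\cdot\frac{(1-Q)^2}Q+2\nu=F(Q)+2\nu.\qquad∎$$

Coprime periods can approximate any frequencies. We use the device from Gödel's $\beta$-function.

**Lemma 3.3.** Let $q$ be a rational distribution with all $Q_e>0$, and let $0<\delta\le1$. In time polynomial in the input size and $\log(1/\delta)$, we can compute a timer schedule with
$$\mathsf E_t[e]\le F(Q_e)+4\delta/Q_e\quad\text{for all }e.$$

*Proof.* Let $K=\lceil(m+1)/\delta\rceil$. For the tests with $q_i>0$, greedily choose distinct integers $a_i\in[K/q_i,\,K/q_i+m]$. Set $D=\prod_{i<j}|a_i-a_j|$ and $P_i=1+a_iD$. These numbers have polynomially many bits.

A prime dividing both $P_i$ and $P_j$ would divide $(a_i-a_j)D$, and hence $D$. This is impossible because $P_i\equiv1\pmod D$.

We have $KD/q_i\le P_i\le(1+\delta)KD/q_i$. It follows that $\nu\le1/(KD)\le\delta$ and $\hat q_i\ge q_i/(1+\delta)$. By Lemma 3.2,
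$$\mathsf E_t[e]\le F\big(Q_e/(1+\delta)\big)+2\delta\le F(Q_e)+\delta/Q_e+3\delta.\qquad∎$$

*Proof of Theorem 3.1.* Let $Q_0=\min_ep_e/(2m+2)$ and $\delta=Q_0^2/(9(\ell+1))$. Since $L\le(m+1)/2$, an optimal solution of (1) has all $Q_e\ge Q_0$. Add these constraints to (1). The ellipsoid method then finds, in polynomial time, a feasible rational $q$ of value at most $(1+\delta)L$.

Apply Lemma 3.3 to $q$. Using $F(Q)\le1/Q$, then the choice of $\delta$, and finally $\ell\ge2$, we get
$$(1+\delta)\,\mathsf E_t[e]\le F(Q_e)+\frac{9\delta}{Q_e}\le F(Q_e)+\frac{Q_e}{\ell+1}=\frac{\ell/Q_e+2}{\ell+1}\le\frac{2\ell}{\ell+1}\,b(Q_e).$$
Taking the weighted sum or maximum proves part 1.

For part 2, start at a uniformly random probe of the cycle. To sample it, draw a test $i$ from $\hat q$ and give the other timers independent uniform residues. Now $\mathrm T(e,t)$ equals the above $\mathsf E_t[e]$ at every $t$, so the three objectives coincide. Lemma 2.1 gives the approximation ratio. ∎

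### 3.2 Memoryless versus stochastic

Theorem 3.3 of [1] places $\mathrm{opt}$ between $\mathrm{opt}_M/2$ and $\mathrm{opt}_M$. The lower end is tight. We can now locate the upper end to within an additive $1/(\ell+1)$.

**Corollary 3.4.** For both families, $\displaystyle\mathrm{opt}\le\frac{\ell\cdot\mathrm{opt}_M+2}{\ell+1}$.

*Proof.* In Lemma 3.3, let $q$ tend to a memoryless optimum and $\delta$ to $0$. ∎

**Lemma 3.5.** Take $m\ge\ell$ tests, one element for each $\ell$-subset of tests, and uniform priorities. For both families,
$$\mathrm{opt}_M=\frac m\ell,\qquad L=\frac{1+m/\ell}2,\qquad\mathrm{opt}=\frac{m+1}{\ell+1}=\frac{\ell\cdot\mathrm{opt}_M+1}{\ell+1}.$$
The deterministic optimum of both $\mathsf M_e\mathsf M_t$ and $\mathsf E_t\mathsf M_e$ is $m-\ell+1$.

*Proof.* The average of $Q_e$ is $\ell/m$ for every $q$. By convexity the uniform $q$ is optimal, which gives the first two values.

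Any $h\le m$ probes miss at least $\binom{m-h}\ell$ elements. The average detection time over elements is therefore at least
$$\sum_{h=0}^m\binom{m-h}\ell\Big/\binom m\ell=\frac{m+1}{\ell+1}.$$
Cycling through a uniformly random permutation attains this value for every element.

Finally, a set of tests covers all elements if and only if it has at least $m-\ell+1$ members. ∎

Letting $m\to\infty$ shows that the factor in Theorem 3.1 is the best possible relative to $L$.

The R-Tree schedule of [1, Theorem 5.1] is cyclic and has $\mathsf E_e\mathsf M_t=O(\log\ell)\,\mathrm{opt}_M$, together with an unspecified constant ratio for $\mathsf E_e\mathsf E_t$. Timers bring that constant below $2$.

**Corollary 3.6.** For $0<\epsilon\le1$, we can efficiently construct, using randomization as in [1], a deterministic schedule with $\mathsf E_e\mathsf E_t\le(\frac{2\ell}{\ell+1}+\epsilon)\,\mathrm{opt}$ and $\mathsf E_e\mathsf M_t=O(\epsilon^{-2}\log\ell)\,\mathrm{opt}_M$.

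*Proof.* Insert one R-Tree probe after every $K^2$ timer probes. Each $\mathsf M_t[e]$ is then at most $K^2+1$ times its R-Tree value.

For the average, ignore any detection by the inserted probes. An interval of length $G$ between timer probes of $e$ contributes $G(G+1)/2$ to $\sum_t\mathrm T(e,t)$. If $G\ge K$, its length grows by a factor of at most $1+2/K$. If $G<K$, it receives at most one insertion, which adds at most $K$ to its contribution. The new average is therefore at most $(1+2/K)^2\,\mathsf E_t[e]+1/K$. Take $K=\Theta(1/\epsilon)$. ∎

## 4 Class schedules

We turn to guarantees that hold at every time. The *gap* of a set $S$ of tests is the least $g$ such that any $g$ consecutive probes include a test of $S$. Thus $\mathsf M_t[e]$ is the gap of $S_e$.

**Theorem 4.1.** Given a rational distribution $q$ with all $Q_e>0$, we can efficiently construct a deterministic schedule with
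$$\mathsf M_t[e]\le\frac{\ell+O(\ell^{-1/2})}{Q_e}\quad\text{for all }e,$$
where the implied constant is absolute. Consequently, deterministic $\mathsf M_e\mathsf M_t$ and $\mathsf E_t\mathsf M_e$ have efficient $(\ell+O(\ell^{-1/2}))$-approximations.

By Lemma 3.5, the numerator cannot be made smaller than $\ell$. For $\mathsf M_e\mathsf M_t$, we can also make the additive loss in the approximation ratio arbitrarily small for every $\ell$.

**Theorem 4.2.** For every fixed $\epsilon>0$ there is an efficient $(\ell+\epsilon)$-approximation for deterministic $\mathsf M_e\mathsf M_t$. Here $\ell\ge2$ may be part of the input.

### 4.1 Rotating within classes

We use Tijdeman's theorem [13]. Given positive rational weights $w_c$ that sum to $1$, one can efficiently generate a cyclic sequence in which the number of occurrences of $c$ among the first $t$ terms differs from $w_ct$ by less than $1$, for all $c$ and $t$.

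A *class schedule* partitions tests into classes with weights $\rho_c$, of total weight $Z$. It selects classes by Tijdeman's sequence for $w_c=\rho_c/Z$, and each class issues its tests in rotation.

Suppose that $S$ contains $j\ge1$ of the $k$ tests in class $c$. Any $\lceil(k-j+2)Z/\rho_c\rceil$ consecutive probes include more than $k-j$ turns of this class, and hence a test of $S$. Since $Z/\rho_c\ge1$,
$$\operatorname{gap}(S)\le(k-j+3)\,Z/\rho_c.\tag{2}$$
The saving of $j$ turns in (2) will pay for rounding the rates within a class.

**Lemma 4.3.** Let $\lambda\ge1$ be an integer and let $y\ge0$ be a rational vector with sum $Y>0$. Let $r$ be the average of its $\lambda$ largest entries, padding with zeros if necessary. We can efficiently construct a schedule in which every set $S$ with $|S|\le\lambda$ and $y(S)>0$ has gap at most $\lambda Z/y(S)$, where
$$Z\le Y+7r+8\sqrt{rY/\lambda}\le Y+15\sqrt{rY}\le16Y .$$

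*Proof.* Discard the zero entries and sort the others in nonincreasing order.

Class $0$ consists of the first $\lambda$ tests, or all tests if there are fewer. Give it weight $(\lambda+2)r$. If $S$ meets this class, (2) bounds its gap by $Z/r\le\lambda Z/y(S)$.

Form the remaining classes greedily. The class that starts at $a$ is the longest interval $[a,d]$ whose size $k=d-a+1$ satisfies
$$k\,(y_a-y_d)\le\lambda y_d .$$
Give it weight $(k+5)y_d$. Suppose this is the first class that meets $S$, and that it contains $j$ tests of $S$. Then
$$y(S)\le jy_a+(\lambda-j)y_d\le\lambda y_d\,(1+j/k).$$
We also have
$$(k-j+3)(1+j/k)=k+3+(3j-j^2)/k\le k+5.$$
So (2) again gives $\operatorname{gap}(S)\le\lambda Z/y(S)$.

It remains to bound $Z$. For $c\ge1$, let $k_c$, $t_c$ and $Y_c$ be the size, the largest rate and the total rate of class $c$. Then $t_1\le r$ and $Z\le Y+2r+5\sum_ct_c$.

If $c$ is not the last class, its maximality gives $\lambda t_{c+1}<(k_c+1)(t_c-t_{c+1})$. Multiplying by $t_{c+1}$ and using $(k_c+1)t_{c+1}\le2Y_c$, we get
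$$\lambda t_{c+1}^2\le2Y_c\,(t_c-t_{c+1}).$$
By Cauchy–Schwarz, $\sum_{c\ge2}t_c\le\sqrt{2rY/\lambda}$. This proves the first bound on $Z$, and the others follow from $r\le Y$. ∎

### 4.2 Memoryless versus deterministic

*Proof of Theorem 4.1.* Sort $q_1\ge q_2\ge\cdots$, pad with zeros, and put $r_i=(q_i+\dots+q_{i+\ell-1})/\ell$.

If $\sqrt{r_1}<30/(\ell-1)$, apply Lemma 4.3 to $q$ with $\lambda=\ell$. Then $Z\le1+7r_1+8\sqrt{r_1/\ell}=1+O(\ell^{-3/2})$, which gives the claimed bound.

Otherwise, apply the lemma to the vector $(r_i)$ with $\lambda=1$. By Chebyshev's sum inequality,
$$\sum_ir_i=1-\frac1\ell\sum_{j\le\ell}(\ell-j)q_j\le1-\frac{\ell-1}2\,r_1 .$$
Hence $Z\le1-\frac{\ell-1}2r_1+15\sqrt{r_1}\le1$. If $i$ is the smallest index in $S_e$, then $Q_e\le\ell r_i$. Test $i$ alone therefore has gap at most $1/r_i\le\ell/Q_e$.

For the approximation ratios, take $q$ to be the memoryless MAX optimum and apply Lemma 2.2. ∎

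### 4.3 Meeting deadlines

For small $\ell$, we serve the shortest deadlines with a word of constant length and place the other probes around it. The proof of the next lemma is in Appendix A.

**Lemma 4.4.** Fix integers $\ell\ge2$ and $K\ge1$. Given positive integer deadlines $\tau_e$, we can efficiently do one of the following:

- correctly report that no deterministic schedule has $\mathsf M_t[e]\le\tau_e$ for all $e$;
- construct a deterministic schedule with $\mathsf M_t[e]\le(1+2/K)\,\ell\,\tau_e$ for all $e$.

*Proof of Theorem 4.2.* If $\ell$ exceeds a suitable constant times $\epsilon^{-2}$, use Theorem 4.1. Otherwise $\ell$ is bounded, and we take $K=\lceil5\ell/\epsilon\rceil$.

For $z=(1+1/K)^j$ with $j=0,1,\dots$, run Lemma 4.4 on $\tau_e=\lfloor z/p_e\rfloor$, and stop when it returns a schedule. This happens once $z\ge m$ at the latest, since cycling through all tests then meets the deadlines.

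We have $\mathrm{opt}_D\ge1$, and every rejected $z$ is at most $\mathrm{opt}_D$. The returned schedule therefore has value at most $(1+2/K)(1+1/K)\,\ell\,\mathrm{opt}_D\le(\ell+\epsilon)\,\mathrm{opt}_D$. ∎

## 5 Hardness of approximation

**Theorem 5.1.** Assume UGC, and fix $\ell$ and $\epsilon>0$. On instances with all $|S_e|\le\ell$, it is NP-hard to approximate:

1. for $\ell\ge4$, the stochastic optimum of any of the six objectives, or the deterministic optimum of $\mathsf E_e\mathsf E_t$ or $\mathsf M_e\mathsf E_t$, within $2-\frac4{\ell+1}-\epsilon$;
2. for $\ell\ge2$, the deterministic optimum of $\mathsf M_e\mathsf M_t$ or $\mathsf E_t\mathsf M_e$, within $\ell-\epsilon$.

Part 1 is proved in Appendix B.

Part 2 follows from known results. With unit priorities, both optima equal the size of a smallest cover by tests [1]. Khot and Regev [14] proved that, under UGC, vertex cover in $\ell$-uniform hypergraphs is NP-hard to approximate within $\ell-\epsilon$. Take the vertices as tests and the hyperedges as elements.

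### Summary of ratios

| Objective | Ratio from [1] | This paper | Hard to beat under UGC |
|---|---|---|---|
| Stochastic, all six | $2$ | $2-\frac2{\ell+1}$ | $2-\frac4{\ell+1}$ for $\ell\ge4$ |
| Deterministic $\mathsf E_e\mathsf E_t$, $\mathsf M_e\mathsf E_t$ | $2+\epsilon$ | $2-\frac2{\ell+1}$ | $2-\frac4{\ell+1}$ for $\ell\ge4$ |
| Deterministic $\mathsf M_e\mathsf M_t$ | $O(\log n+\log\ell)$ | $\ell+\epsilon$ | $\ell$ |
| Deterministic $\mathsf E_t\mathsf M_e$ | $O(\log n+\log\ell)$ | $\ell+O(\ell^{-1/2})$ | $\ell$ |

## 6 Related work

The model, the objectives and the instance in Lemma 3.5 come from [1]. Cohen, Kaplan and Mansour [2] gave combinatorial algorithms with polylogarithmic ratios, and compared continuous testing with one-time testing. The factor $2$ for independent sampling also appears in work on age of information under general interference constraints [3]. For maximum gaps, Mendoza-Cadena et al. [4] showed that the best height one can guarantee in perpetual scheduling over general set systems is $\Theta(\log n)$.

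Much more is known for singleton tests, where $\ell=1$. Kenyon, Schabanel and Young [5] gave an approximation scheme for average waiting time, and Kleinberg and Mishra [6] gave one for deadlines. Appendix A borrows from such schemes the separation of scales and the use of a short word with free slots. The case $\lambda=1$ of Lemma 4.3 is, up to constants, a theorem of Gąsieniec et al. [7], which Fetik [8] recently sharpened. Our lemma adds the factor $\lambda^{-1/2}$ for sets of tests, which makes the additive loss in Theorem 4.1 tend to zero.

Merging periodic streams is an established technique. It underlies stride scheduling [9], and versions with random phases were used by Kempe, Schulman and Tamuz [10] and by Immorlica and Kleinberg [11]. Feige, Lovász and Tetali [12] obtained the ratio $2\ell/(\ell+1)$ from a random ordering, for the one-time problem on regular $\ell$-uniform hypergraphs. Theorem 3.1 obtains it for continuous testing with arbitrary priorities and no regularity assumption.

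Our reduction follows the pairwise independence method of Austrin and Mossel [17]. It uses a standard pairwise independent distribution, Mossel's invariance theorem [16], and the strong completeness form of UGC [14, 15]. A proof of UGC was announced in 2026 [18]. We keep the conjecture as an explicit hypothesis, and only Theorem 5.1 uses it.

## Conclusion

When each element lies in at most $\ell\ge2$ tests, periodic timers reduce the ratio for expected detection time from $2$ to $2\ell/(\ell+1)$. The deterministic worst case can be approximated within $\ell+\epsilon$. Under UGC, the first gain has the right order in $\ell$, and the second ratio is optimal up to $\epsilon$.

The exact threshold between $2-4/(\ell+1)$ and $2-2/(\ell+1)$ remains open. The running time in Theorem 4.2 has a tower-type dependence on $1/\epsilon$, which it would be useful to reduce.

## Appendix A. Proof of Lemma 4.4

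Let $\delta=1/(80(K+1))$. Find a distribution $q$ with $Q_e\ge1/\tau_e$ for all $e$. If there is none, reject. This is correct because the frequencies of any schedule that meets the deadlines satisfy these constraints.

**Choosing a scale.** Let $N_1=1$ and $N_{k+1}=N_k^2\,\ell^{N_k+1}/\delta^2$. Define
$$J_k=\Big[\frac1{2\ell N_{k+1}},\ \frac1{\delta N_k}\Big).$$
The intervals with odd $k$ are disjoint. Hence some odd $k<2/\delta$ has $\sum_{i:\,q_i\in J_k}q_i\le\delta$. Put $N=N_k$ and $N'=N_{k+1}$. Both are bounded by a function of $\ell$ and $K$.

**The tests needed for short deadlines.** For $1\le\tau\le N$, a *$\tau$-cover* is a set of at most $\tau$ tests that covers all elements with $\tau_e\le\tau$. Starting from the empty set, branch on the tests of an uncovered element, to depth $\tau$. This finds every minimal $\tau$-cover and shows that there are at most $\ell^\tau$ of them. Let $H$ be the union of all minimal $\tau$-covers for $\tau\le N$. Then $|H|\le N^2\ell^N\le\delta N'$.

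Call an element

- *urgent* if $\tau_e\le N$;
- *slow* if $\tau_e>N'$ and $S_e\cap H=\emptyset$;
- *intermediate* otherwise.

A word in $(H\cup\{*\})^N$ is *admissible* if, for each urgent $e$, any $\tau_e$ consecutive letters inside the word include a test of $S_e$. By enumeration, find an admissible word $w$ with the largest fraction $\phi$ of stars. Then solve
$$0\le y_i\le1/N',\qquad\sum_iy_i\le\phi,\qquad y(S_e)\ge1/\tau_e\ \text{ for all slow }e.\tag{3}$$
Reject if no admissible word exists or if (3) is infeasible.

**Rejection is correct.** Suppose that $\sigma$ meets the deadlines, and let $q^*$ be its frequencies. Any $\tau\le N$ consecutive probes form a $\tau$-cover, so they contain a minimal one, which lies in $H$.

Replace every test outside $H$ by a star. Every window of length $N$ is then admissible. Averaging over these windows gives $\sum_{i\notin H}q_i^*\le\phi$. Set $y_i=\min(q_i^*,1/N')$ outside $H$ and $y_i=0$ on $H$. This solves (3), because a slow element has no test in $H$ and has $1/\tau_e<1/N'$.

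**The main stream.** Repeat $w$ forever. Fill its stars, in order, with the schedule that Lemma 4.3 gives for $y$ and $\lambda=\ell$. If there are no slow elements, fill them with any fixed test. Let $G_e$ be the gap of $S_e$ in this stream. We claim that every urgent or slow element satisfies
$$G_e+1\le(1+16\delta)\,\ell\,\tau_e.\tag{4}$$

For an urgent element, any $2\tau_e-1$ consecutive letters contain $\tau_e$ consecutive letters of a single copy of $w$. Thus $G_e+1\le2\tau_e\le\ell\tau_e$.

If a slow element $e$ exists, then $\phi\ge1/N$, so $1/(\phi N')\le\delta^2$. Counted in stars, its gap is
$$g\le\ell\tau_e\big(\phi+15\sqrt{\phi/N'}\big)\le(1+15\delta)\,\phi\,\ell\tau_e .$$
Any $N$ consecutive letters contain exactly $\phi N$ stars, so $G_e\le g/\phi+N$. Since $N+1\le\delta N'\le\delta\tau_e$, this proves (4).

**The side stream.** Define
$$v_i=2\min(q_i,1/N)\cdot\mathbf 1\Big\{q_i\ge\frac1{2\ell N'}\Big\}+\frac{\mathbf 1\{i\in H\}}{N'} .$$
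At most $\delta N$ tests have $q_i\ge1/(\delta N)$, and their first terms sum to at most $2\delta$. The first terms of the tests with $q_i\in J_k$ also sum to at most $2\delta$. The second terms sum to at most $\delta$. Hence $\sum_iv_i\le5\delta$.

Every intermediate element has $v(S_e)\ge1/\tau_e$. If $\tau_e>N'$, this holds because $S_e$ meets $H$. If $N<\tau_e\le N'$, the tests of $S_e$ with $q_i<1/(2\ell N')$ carry at most $1/(2\tau_e)$ of $Q_e$, so the others carry at least $1/(2\tau_e)$. If one of those exceeds $1/N$, it alone gives $v(S_e)\ge2/N$. Otherwise doubling their rates gives $v(S_e)\ge1/\tau_e$.

Lemma 4.3 now gives a side stream in which every intermediate element has gap at most $80\delta\,\ell\tau_e$. If there are no intermediate elements, let the side stream repeat any fixed test.

**Merging.** Insert one side probe after every $K$ main probes. An intermediate element then has gap at most $80\delta(K+1)\,\ell\tau_e=\ell\tau_e$. By (4), every other element has gap at most
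$$G_e+\lceil G_e/K\rceil\le(1+1/K)(G_e+1)\le(1+2/K)\,\ell\,\tau_e .$$
For fixed $\ell$ and $K$, all steps take polynomial time. ∎

## Appendix B. Proof of Theorem 5.1, part 1

### B.1 Two known tools

A unique game consists of a biregular bipartite graph on $U\cup W$, a label set $[R]$, and a permutation $\pi_{uw}$ of $[R]$ for each edge. A labeling $\Lambda$ satisfies the edge $uw$ if $\pi_{uw}(\Lambda(w))=\Lambda(u)$.

UGC is equivalent to the following statement [14, 15]. For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish these cases:

- **Yes:** some labeling satisfies all edges incident to a set $W_0\subseteq W$ with $|W_0|\ge(1-\eta)|W|$.
- **No:** every labeling satisfies at most an $\eta$ fraction of the edges.

For a function $g$ on a product space, the influence $\mathrm{Inf}_a(g)$ is its expected variance when only coordinate $a$ is resampled. We use the following case of [16, Theorem 1.14].

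**Invariance theorem.** Let $\Omega$ be finite, and let $\mu$ be a pairwise independent distribution on $\Omega^\ell$ with uniform marginals. Suppose that the maximal correlation between each coordinate and the remaining ones is at most $\rho<1$. Then for every $\zeta>0$ there is a $\kappa>0$, independent of $R$, with the following property. If $g:\Omega^R\to[0,1]$ has all influences at most $\kappa$, then
$$\mathbb E_{(x^1,\dots,x^\ell)\sim\mu^{\otimes R}}\prod_{j=1}^\ell g(x^j)\ge(\mathbb Eg)^\ell-\zeta .$$

### B.2 The reduction

Fix a small rational $\zeta>0$, and let $\beta_0=1/(\ell-1)$. Draw a vector in $\{0,1\}^\ell$ that is all ones with probability $\beta_0^2$ and is otherwise a uniformly random unit vector. Each bit has mean $\beta_0^2+(1-\beta_0^2)/\ell=\beta_0$, and any two bits are both $1$ with probability $\beta_0^2$. So the bits are pairwise independent.

Next, independently set each bit to $1$ with probability $\zeta$. The mean becomes $\beta=\beta_0+\zeta(1-\beta_0)$. Take a finite alphabet $\Omega$ in which exactly a $\beta$ fraction of the symbols are *marked*. Independently replace each $1$ by a uniform marked symbol and each $0$ by a uniform unmarked symbol.

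The resulting distribution $\mu$ is pairwise independent and has uniform marginals. Every string in its support contains a marked symbol. When all other coordinates hold marked symbols, the remaining coordinate can take any value. Hence no nonconstant function of one coordinate is determined by the others. As $\Omega$ is finite, the maximal correlation $\rho$ is less than $1$.

Let $\kappa$ be given by the invariance theorem. Set $\theta=\zeta(1-\rho)/\ell$, and choose $\eta<\min(\zeta,\ \zeta\theta\kappa^2/4)$.

Given a unique game, let the tests be $W\times\Omega^R$. By taking disjoint copies of the game, we may assume $m\ge1/\zeta$. Elements are generated by the following experiment:

1. Choose a uniform $u\in U$ and independent uniform neighbors $w_1,\dots,w_\ell$ of $u$.
2. Draw $(x^1,\dots,x^\ell)\sim\mu^{\otimes R}$.
3. Set $S_e=\{(w_j,\ x^j\circ\pi_{uw_j}):1\le j\le\ell\}$, where $(x\circ\pi)_a=x_{\pi(a)}$.

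There is one element for each outcome of positive probability, so the instance has polynomial size. Let $\omega_e$ be the probability of $e$. Use $p_e=\omega_e$ for SUM and $p_e=1$ for MAX.

### B.3 The Yes case

Select every test $(w,x)$ for which $w\notin W_0$ or $x_{\Lambda(w)}$ is marked. The number selected is $k\le(\beta+\eta)m$.

These tests cover every element. This is immediate if some $w_j\notin W_0$. Otherwise $(x^j\circ\pi_{uw_j})_{\Lambda(w_j)}=x^j_{\Lambda(u)}$ for all $j$, and at least one of these symbols is marked.

Cycling through the selected tests gives $\mathsf E_t[e]\le(k+1)/2$ for every $e$. A uniformly random starting point gives the same bound on every $\mathrm T(e,t)$. All the optima in part 1 are therefore at most
$$\frac m2\Big(\frac1{\ell-1}+3\zeta\Big).\tag{5}$$

### B.4 The No case

We show that every set $A$ of tests satisfies
$$\sum_{e:\ S_e\cap A=\emptyset}\omega_e\ \ge\ (1-|A|/m)^\ell-3\zeta.\tag{6}$$
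Put $f_w(x)=\mathbf 1\{(w,x)\notin A\}$ and $g_u(x)=\mathbb E_{w\sim u}f_w(x\circ\pi_{uw})$. The left side of (6) equals $\mathbb E_u\,\mathbb E\prod_jg_u(x^j)$.

**Smoothing.** Let $\mathcal N$ be the noise operator that resamples each coordinate with probability $\theta$. It multiplies each Efron–Stein component of degree $d$ by $(1-\theta)^d$.

Consider the conditional expectation of a function of $x^j$ given the other $\ell-1$ strings. This operator acts coordinatewise. It maps distinct Efron–Stein components to orthogonal functions, and multiplies the norm of a degree-$d$ component by at most $\rho^d$. All factors in our product lie in $[0,1]$, so replacing one factor $g_u$ by $\mathcal Ng_u$ changes the expectation by at most
$$\max_d\rho^d\big(1-(1-\theta)^d\big)\le\theta\max_dd\rho^d\le\frac\theta{1-\rho}=\frac\zeta\ell .$$
Replacing all $\ell$ factors changes it by at most $\zeta$.

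**Decoding.** Call $u$ *bad* if $\mathrm{Inf}_a(\mathcal Ng_u)>\kappa$ for some $a$, and label it with such an $a$. Influence is convex and at most $1$ here. So at least a $\kappa/2$ fraction of the neighbors $w$ of a bad $u$ satisfy
$$\mathrm{Inf}_{\pi_{uw}^{-1}(a)}(\mathcal Nf_w)\ge\kappa/2 .$$

The influences of $\mathcal Nf_w$ sum to at most $\max_dd(1-\theta)^{2d}\le1/\theta$. Hence at most $2/(\theta\kappa)$ coordinates have influence at least $\kappa/2$. Label $w$ with a uniformly random such coordinate, if there is one.

If a $\zeta$ fraction of $U$ were bad, this labeling would satisfy at least a $\zeta\theta\kappa^2/4>\eta$ fraction of the edges in expectation. So fewer than a $\zeta$ fraction are bad.

Apply the invariance theorem to $\mathcal Ng_u$ for the other vertices. The left side of (6) is then at least $\mathbb E_u(\mathbb Eg_u)^\ell-3\zeta$. Biregularity gives $\mathbb E_u\mathbb Eg_u=1-|A|/m$, and Jensen's inequality proves (6).

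**Detection times.** Any $h$ consecutive probes use at most $h$ distinct tests. Applying (6) to every realization of a schedule gives, at every time $t$,
$$\sum_e\omega_e\,\mathrm T(e,t)\ge\sum_{h=0}^{m-1}\Big(\big(1-\tfrac hm\big)^\ell-3\zeta\Big)\ge m\Big(\frac1{\ell+1}-3\zeta\Big).\tag{7}$$
This bounds every SUM objective from below. It also bounds every MAX objective with unit priorities, since $\max_e\mathsf E_t[e]\ge\sum_e\omega_e\mathsf E_t[e]$.

As $\zeta\to0$, the ratio of (7) to (5) tends to $\frac{2(\ell-1)}{\ell+1}=2-\frac4{\ell+1}$. ∎
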